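# TWO DIVERGENCE RESULTS FOR DISCRETE DESCENT METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the convergence theorems of Reich and Zaslavski for continuous descent methods do not extend to their two discrete processes. Let $f$ be any coercive convex function, Lipschitzian on bounded sets, on any Banach space which is not superreflexive. Given admissible step sizes, we construct a locally Lipschitzian regular vector field whose flow minimizes $f$ exponentially fast, while each discrete process fails to minimize $f$ from some initial point. For the process with prescribed step sizes $a_i$, where $\inf a_{i+1}/a_i>0$, such failure occurs on a nonempty open set of continuous descent fields. If, in addition, $f$ is a power of the norm, then the fields for which this process always succeeds form a porous set. These results yield characterizations of superreflexivity.

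*2020 Mathematics Subject Classification.* 46B20, 49M99, 54E52, 90C25.

*Key words and phrases.* Convex function, descent method, porous set, regular vector field, superreflexive space.

## 1. Introduction

A descent method for a convex function $f$ on a Banach space $X$ is determined by a vector field $V$ along which $f$ does not increase to first order. One may follow $V$ in continuous time, by solving $x'=V(x)$, or in discrete time, by a line search or with prescribed step sizes. Reich and Zaslavski [14, 15, 16] studied both possibilities. Under mild assumptions on $f$, they proved that most descent fields have a property which they called regularity, and they established convergence theorems for regular fields. The continuous theory was developed further in [1, 2].

In continuous time, regularity suffices for the minimization of a coercive function. The discrete theorem also requires uniform continuity of either $V$ or the subdifferential of $f$. This difference is pointed out after Theorem 3.2 of [16]. It leads one to ask whether the results of [16] hold in discrete time, if not for all regular fields, then at least for most continuous ones.

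We consider coercive convex functions which are Lipschitzian on bounded sets, and show that if $X$ is not superreflexive, then the answer is negative for *every* such function. For a power of the norm, and step sizes such as $a_i=1/(i+1)$, the conclusion of [15] is even reversed: among the continuous descent fields, it is the *convergent* ones that form a porous set.

We use porosity in the sense of [15, 16]. A subset $E$ of a complete metric space is *porous* if there are $\alpha\in(0,1)$ and $r_0>0$ such that every closed ball of radius $r\le r_0$ contains a closed ball of radius $\alpha r$ which misses $E$. Countable unions of porous sets are called *$\sigma$-porous*.

The closest earlier counterexample known to us is the zigzagging of steepest descent for a nonsmooth convex function in the plane [9, Section VIII.2.2]. There the field is discontinuous and the iterates converge to a nonoptimal point. Our fields are continuous, $f$ may be continuously differentiable, and the iterates have no cluster point. Bolte and Pauwels [4] constructed a smooth convex function for which exact line search produces nonconvergent iterates, but the values still tend to the infimum. Dereventsov [6] constructed a smooth space in which the weak Chebyshev greedy algorithm diverges. In these examples the function or the space is built for the purpose, whereas here both are given. The classical link between uniform smoothness and superreflexivity [7, 8] concerns a hypothesis of the discrete theorem. We show that its conclusion fails as well.

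Section 2 recalls the setting, and Section 3 states our two theorems. Sections 4 and 5 contain the construction on which both rest. The theorems are proved in Sections 6 and 7.

## 2. Continuous and discrete descent methods

Throughout, $X$ is a real Banach space with closed unit ball $B$, and $f:X\to\mathbb R$ satisfies the hypotheses of [16, Theorem 3.3]:

**(H)** $f$ is convex and Lipschitzian on bounded sets, and $f(x)\to\infty$ as $\|x\|\to\infty$.

A sequence $\{x_i\}$ is *minimizing* if $f(x_i)\to\inf(f)$. The directional derivative
$$f^0(x,v)=\inf_{t>0}t^{-1}[f(x+tv)-f(x)]$$
is sublinear and continuous in $v$, and upper semicontinuous in $x$. We often use the fact that, for every convex function $g$ and $0\le t\le1$,
$$g((1-t)x)\le g(x)-t[g(x)-g(0)],\qquad g((1+t)x)\ge g(x)+t[g(x)-g(0)].\tag{2.1}$$

Let $\mathcal A_c$ be the convex cone of continuous maps $V:X\to X$ which are bounded on bounded sets and satisfy $f^0(x,Vx)\le0$ for all $x$. It is complete in the metric
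$$\rho(V,W)=\sum_{n=1}^\infty2^{-n}\frac{\rho_n(V,W)}{1+\rho_n(V,W)},\qquad \rho_n(V,W)=\sup_{\|x\|\le n}\|Vx-Wx\|.$$
A field $V\in\mathcal A_c$ is *regular* if $f^0(x,Vx)$ has a negative upper bound on each of the sets
$$X_n=\{x:\|x\|\le n,\ f(x)\ge\inf(f)+1/n\}.$$

Two iterative processes are attached to $V$. In the *first process*, $x_{i+1}$ minimizes $f$ on the segment $[x_i,x_i+Vx_i]$. The *second process* uses step sizes satisfying
$$0<a_i\le1,\qquad a_i\to0,\qquad\sum_{i=0}^\infty a_i=\infty.\tag{2.2}$$
It sets $x_{i+1}=x_i+a_iVx_i$ if this strictly decreases $f$, and $x_{i+1}=x_i$ otherwise.

In this setting the known results read as follows.

**Theorem 2.1** ([16, Theorems 3.2 and 3.3]). *Let $V\in\mathcal A_c$ be regular. Then $f(x(t))\to\inf(f)$ for every solution of $x'=V(x)$ on $[0,\infty)$. Moreover, given $K,\epsilon>0$, there are $N,\delta>0$ such that every differentiable curve with $\|x(0)\|\le K$ and $\|x'-V(x)\|\le\delta$ satisfies $f(x(t))\le\inf(f)+\epsilon$ for $t\ge N$.*

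**Theorem 2.2** ([15]; see [16, Theorems 2.2 and 2.3]). *The fields which are not regular form a $\sigma$-porous subset of $\mathcal A_c$. If $V$ is regular, and either $V$ or $\partial f$ (in the Hausdorff distance) is uniformly continuous on all the sets $X_n$, then every sequence generated by either process is minimizing.*

## 3. Divergent descent methods

**Theorem 3.1.** *Assume that $X$ is not superreflexive and that (H) and (2.2) hold. Let $c>\inf(f)$. Then there is a locally Lipschitzian $V\in\mathcal A_c$ such that*
$$f^0(x,Vx)\le-\tfrac15\,[f(x)-\inf(f)]\quad\text{for all }x\in X,\tag{3.1}$$
*and such that each of the two processes has an initial point from which its iterates are uniquely determined and satisfy $f(x_i)>c$ for all $i$.*

By (3.1), $V$ is regular. Solutions of $x'=V(x)$ are unique and stay in sublevel sets, on which $V$ is bounded. They therefore exist for all $t\ge0$, and
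$$f(x(t))-\inf(f)\le e^{-t/5}[f(x(0))-\inf(f)].$$

Our second theorem concerns step sizes which also satisfy
$$a_{i+1}\ge\theta a_i\quad\text{for all }i\text{ and some }\theta\in(0,1].\tag{3.2}$$
Examples are $a_i=(i+1)^{-q}$ with $0<q\le1$. Once the step sizes are fixed, we denote by $\mathcal C$ the set of all $V\in\mathcal A_c$ for which the second process generates a minimizing sequence from every initial point.

**Theorem 3.2.** *Assume that $X$ is not superreflexive and that (H), (2.2) and (3.2) hold.*

(i) *The set $\mathcal A_c\setminus\mathcal C$ has nonempty interior.*

(ii) *If every minimizing sequence of $f$ converges in norm, then $\mathcal C$ is nowhere dense in $\mathcal A_c$.*

(iii) *If $f(x)=\|x\|^p$ with $p\ge1$, then $\mathcal C$ is porous in $\mathcal A_c$.*

We do not know whether Theorem 3.2 holds without (3.2), or for the first process.

**Corollary 3.3.** *Fix step sizes satisfying (2.2) and (3.2). Each of the following statements is equivalent to the superreflexivity of $X$.*

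(a) *For some $f$ satisfying (H), the first process generates only minimizing sequences for every regular $V\in\mathcal A_c$.*

(b) *For some $f$ satisfying (H), every regular $V\in\mathcal A_c$ belongs to $\mathcal C$.*

(c) *For some $f$ satisfying (H), the set $\mathcal A_c\setminus\mathcal C$ is $\sigma$-porous.*

(d) *For some $f$ satisfying (H), the set $\mathcal C$ is dense in $\mathcal A_c$.*

*Proof.* A superreflexive space has an equivalent uniformly smooth norm [8], [7, Chapter IV]. The square of this norm satisfies (H), and its derivative is uniformly continuous on bounded sets. Theorem 2.2 then gives (a)–(d). If $X$ is not superreflexive, then Theorem 3.1 rules out (a) and (b), and Theorem 3.2(i) rules out (c) and (d). ◇

## 4. A two-dimensional model

Let $\Delta$ be the set of finite real sequences in which the positive entries sum to $1$, the negative entries sum to $-1$, and every positive entry precedes every negative one. For $u\in B^n$ and $d\in\mathbb R^n$, write $d\cdot u=\sum d_ku_k$, and put
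$$D(u)=\{d\cdot u:d\in\Delta\cap\mathbb R^n\}\subset2B.$$

We need a theorem of James [10]; see also [12, Proposition 3.2]. *If $X$ is not superreflexive, then there is $\vartheta>0$ such that for every $n\ge2$ some $e^n=(e^n_1,\dots,e^n_n)\in B^n$ satisfies $\|z\|\ge\vartheta$ for all $z\in D(e^n)$.*

We shall make $f$ almost constant on sets of the form $D(u)$, and on linear combinations of two consecutive such sets. The averaging in the proof adapts the construction of "equal signs additive" norms by Brunel and Sucheston [5]. The use of iterated limits is familiar from [11].

**Proposition 4.1.** *Assume that $X$ is not superreflexive. There is a convex function $F:\mathbb R^2\to\mathbb R$ with the following properties.*

(a) *$F(0,0)=f(0)$, $F(s,0)=F(0,s)\to\infty$ as $|s|\to\infty$, and $F(s,t)\ge\max\{F(s,0),F(0,t)\}$.*

(b) *Given $R>0$, integers $n_j\ge2$ and numbers $\zeta_j>0$, $j\ge1$, there are $u^j\in B^{n_j}$ such that the sets $D_j=D(u^j)$ satisfy*
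$$|f(sz+tz')-F(s,t)|\le\zeta_j\qquad(z\in D_j,\ z'\in D_{j+1},\ |s|,|t|\le R).\tag{4.1}$$
*Moreover, a sequence of such points $sz+tz'$, with indices $j$ tending to infinity, has no nonzero cluster point in norm.*

*Proof.* Take the vectors $e^n_i$ of James's theorem, and let $e_i^n=0$ for all other pairs of indices. Fix a free ultrafilter on $\mathbb N$. For a bounded function $\phi:B^k\to\mathbb R$, set
$$\operatorname{Lim}_w\phi(w)=\lim_{i_1}\cdots\lim_{i_k}\lim_n\phi(e^n_{i_1},\dots,e^n_{i_k}),$$
all limits being taken along the ultrafilter. Any finite collection of such functions can be brought arbitrarily close to their limits at a single tuple with $i_1<\dots<i_k\le n$.

A coordinate on which $\phi$ does not depend may be deleted without changing the limit. Hence, for $l\in X^*$, the number $\operatorname{Lim}_wl(w_r)$ does not depend on $r$, and
$$\operatorname{Lim}_wl(d\cdot w)=0\qquad(d\in\Delta).\tag{4.2}$$
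Taking for $l$ a subgradient at $x$, we see that every convex $g$ which is Lipschitzian on bounded sets satisfies
$$\operatorname{Lim}_wg(x+sd\cdot w)\ge g(x)\qquad(d\in\Delta,\ s\in\mathbb R).\tag{4.3}$$

For finite real sequences $\alpha,\beta$, define
$$G(x,\beta)=\operatorname{Lim}_wf(x+\beta\cdot w),\qquad\Psi(\alpha,\beta)=\operatorname{Lim}_wG(\alpha\cdot w,\beta).$$
Both functions are convex. When sequences carry the $\ell_1$ norm, both are Lipschitzian on bounded sets, with constants independent of the lengths. Inserting zeros into $\alpha$ or $\beta$ does not change $\Psi$. Put
$$F(s,t)=\inf\{\Psi(sd,td'):d,d'\in\Delta\}.$$

Let $\delta_m\in\Delta$ consist of $m$ entries $1/m$ followed by $m$ entries $-1/m$. We claim that
$$\Psi(s\delta_m,t\delta_{m'})\to F(s,t)\quad\text{as }\min\{m,m'\}\to\infty.\tag{4.4}$$
Let $d,d'\in\Delta$. After inserting zeros, we may write $d=(p,-q)$, where $p,q$ are probability vectors of the same length $k$. Let $0^r$ denote a string of $r$ zeros. The average of the sequences $(0^r,p,0^{m-r})$, $0\le r<m$, equals $1/m$ in positions $k,\dots,m$ and lies in $[0,1/m]$ elsewhere. The same holds for $q$. Thus an average of copies of $d$ with zeros inserted is within $4k/m$ of a copy of $\delta_m$ with zeros inserted.

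Treat $d'$ in the same way. By convexity and the Lipschitz property, the upper limit in (4.4) is at most $\Psi(sd,td')$. Since $\delta_m,\delta_{m'}\in\Delta$, the claim follows. The functions in (4.4) are convex and equi-Lipschitzian on bounded sets. Hence $F$ is convex and the convergence is uniform on bounded sets.

Clearly $F(0,0)=f(0)$. Since $\Psi(\alpha,0)=\Psi(0,\alpha)$, we have
$$F(0,s)=F(s,0)\ge\inf\{f(x):\|x\|\ge\vartheta|s|\}.$$
Applying (4.3) to $f$ gives $\Psi(sd,td')\ge\Psi(sd,0)$. Applying it to $G(\cdot,td')$ gives $\Psi(sd,td')\ge\Psi(0,td')$. This proves (a).

To prove (b), choose $m_j$ so large that
$$\Psi(s\delta_{m_j},t\delta_{m_{j+1}})\le F(s,t)+\zeta_j/3\qquad(|s|,|t|\le R).$$
For $d\in\Delta_j:=\Delta\cap\mathbb R^{n_j}$, form $\hat d$ by replacing each entry $d_k$ with $m_j$ entries $d_k/m_j$. Then $\hat d\in\Delta$. Also, $\hat d$ is a convex combination of copies of $\delta_{m_j}$ with zeros inserted, the weights being $|d_kd_{k'}|$ for $d_k>0>d_{k'}$. Consequently,
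$$0\le\Psi(s\hat d,t\hat d')-F(s,t)\le\zeta_j/3\qquad(d\in\Delta_j,\ d'\in\Delta_{j+1},\ |s|,|t|\le R).\tag{4.5}$$

Let $\{l_r\}\subset X^*$ separate the points of the separable space $Y=\overline{\operatorname{span}}\{e_i^n\}$. We choose $w^j\in(B\cap Y)^{m_jn_j}$ successively so that, for all $d,d',s,t$ as in (4.5),
$$\begin{aligned}
&|G(s\hat d\cdot w^j,t\hat d')-\Psi(s\hat d,t\hat d')|\le\zeta_j/3,\\
&|f(s\hat d\cdot w^j+t\hat d'\cdot w^{j+1})-G(s\hat d\cdot w^j,t\hat d')|\le\zeta_j/3,\\
&|l_r(\hat d\cdot w^j)|\le1/j\qquad(r\le j).
\end{aligned}$$
Once $w^{j-1}$ is fixed, the conditions to be imposed on $w^j$ are the first and third with index $j$ and, if $j>1$, the second with index $j-1$. Each asks that certain functions of $w^j$ be close to their limits. The parameters range over a bounded finite-dimensional set, and the functions are Lipschitzian in them, uniformly in $w^j$. It therefore suffices to consider a finite net of parameters, and the choice is possible.

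Let $u^j_k$ be the average of the $k$th group of $m_j$ consecutive entries of $w^j$. Then $d\cdot u^j=\hat d\cdot w^j$, and (4.1) follows. A cluster point as in (b) lies in $Y$ and is annihilated by every $l_r$, so it is zero. ◇

We fix such an $F$. By (a) and convexity, $F$ is nondecreasing in each variable on $Q=[0,\infty)^2$. Denote the $\ell_1$ norm of $\mathbb R^2$ by $|\cdot|$. For $\sigma,\sigma'\in Q$, write
$$\sigma\succ\sigma'\quad\text{if}\quad F^0(\sigma',\sigma'-\sigma)<0.$$
This means that $F$ strictly decreases along the segment from $\sigma$ to $\sigma'$ and slightly beyond it. A finite sequence $\sigma_0\succ\dots\succ\sigma_n$ is called a *chain*. Subdividing the segments of a chain produces another chain.

**Lemma 4.2.** *If $r>r'>0$ and $F(r',0)>F(0,0)$, then there is a chain from $(r,0)$ to $(0,r')$.*

*Proof.* Let $E$ consist of $(r,0)$ and the endpoints of all chains which start there. We use the following observation.

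$(*)$ If $\sigma\in\overline E$, $\sigma'\in Q$, and $F$ strictly decreases from $\sigma$ to $\sigma'$, then the interior points of this segment lie in $E$. In particular, $\sigma'\in\overline E$.

Indeed, an interior point $\xi$ satisfies $F^0(\xi,\xi-\sigma)<0$, and this persists when $\sigma$ is replaced by a nearby point of $E$.

Let $b_k=(-k,n-k)/n$ for $0\le k\le n$, and let $\xi_0=(r,0)$. For $k\ge1$, put $\xi_k=\xi_{k-1}+t_kb_k$, where $t_k$ is the smallest minimizer of $F(\xi_{k-1}+tb_k)$ subject to $t\ge0$ and $\xi_{k-1}+tb_k\in Q$. By $(*)$, $\xi_k\in\overline E$.

The function $F(0,\cdot)$ is strictly increasing on $[r',\infty)$, and $F(\xi_k)\le F(0,r)$. Hence $\xi_k\in[0,r]^2$. Both coordinates of $\xi_k$ are monotone in $k$, so $\sum t_k=|\xi_n-\xi_0|\le2r$.

If $t_k>0$, then $\xi_{k-1}$ has a positive first coordinate, and therefore $F^0(\xi_{k-1},b_{k-1})\ge0$. This follows from monotonicity when $k=1$ and from minimality when $k>1$. Let $\Lambda$ be a Lipschitz constant of $F$ on a neighborhood of $[0,r]^2$. Since $|b_k-b_{k-1}|=2/n$,
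$$F(\xi_k)-F(\xi_{k-1})\ge t_kF^0(\xi_{k-1},b_k)\ge-2\Lambda t_k/n.$$
Thus $F(\xi_n)\ge F(0,r)-4\Lambda r/n>F(0,r')$ for large $n$.

Write $\xi_n=(s,t)$. Since $b_n=(-1,0)$, we have $F(\xi_n)=F(0,t)$, and so $t>r'$. Choose $0<r''<r'<t'<t$ with $F(0,r'')>F(0,0)$. Consider the segments from $\xi_n$ to $(0,t')$ and from $(0,t')$ to $(0,r'')$. If $\xi'$ follows $\xi$ on one of them, then $\xi'\le\lambda\xi$ coordinatewise for some $\lambda\in(0,1)$. By (2.1), $F(\xi')\le F(\lambda\xi)<F(\xi)$. Two applications of $(*)$ now give $(0,r')\in E$. ◇

## 5. A slowly descending sequence

We next construct a polygonal line on which $f$ falls steeply at the start of every edge, although its total decrease is small. From now on, $a_{-1}$ means $a_0$.

**Proposition 5.1.** *Assume that $X$ is not superreflexive and that $\kappa:=c-f(0)>0$. There is $M>0$, depending only on $f$ and $c$, with the following property.*

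*Let $c<c'\le c+1$, and let $a_i\in(0,1]$ satisfy $\sum a_i=\infty$. Then there are numbers $\bar h_i>0$ such that, whenever $0<h_i\le\frac12\min\{a_{i-1},a_i\}$ for all $i$, there is a sequence $\{x_i\}_{i=0}^\infty$ without cluster points for which, with $v_i=(x_{i+1}-x_i)/a_i$,*

(i) *$c<f(x_{i+1})<f(x_i)<c'$ and $\|v_i\|\le M$;*

(ii) *$f(x_i+h_iv_i)\le f(x_i)-\kappa h_i/4$;*

(iii) *$f^0(x_{i+1},v_i)<0$ if $h_i\le\bar h_i$.*

*Proof.* Fix $R>1$ with $F(R-1,0)>c+1$. Let $L>0$ be a Lipschitz constant of $f$ on $4RB$ and of $F$ on $[-R,R]^2$. Put
$$M=6R+2,\qquad\varepsilon=\min\{1,\kappa/(16L)\}.$$

*Step 1: the chains.* Choose $r_1>r_2>\dots>0$ with $c<F(r_j,0)<c'$. By Lemma 4.2, there is a chain from $(r_j,0)$ to $(0,r_{j+1})$. Since $\sum a_i=\infty$, we can subdivide these chains and find integers $0=N_1<N_2<\cdots$ such that the $j$th chain becomes
$$(r_j,0)=\sigma^j_{N_j}\succ\dots\succ\sigma^j_{N_{j+1}}=(0,r_{j+1}),\qquad|\sigma^j_{i+1}-\sigma^j_i|\le\varepsilon a_i.$$
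All these points lie in $[0,R-1]^2$.

When $N_j\le i<N_{j+1}$, we abbreviate $\sigma=\sigma^j_i$ and $\sigma'=\sigma^j_{i+1}$. Choose $\mu_i\in(0,1/(2R)]$ so small that
$$\gamma_i:=F(\sigma')-F(\sigma'+\mu_i(\sigma'-\sigma))>0$$
and every nonzero coordinate of $\sigma'$ is at least $2\mu_iR$. Set $\bar h_i=\gamma_i/(2L)$.

Now let the $h_i$ be given. Choose $\zeta_j>0$ so that, for $N_j\le i<N_{j+1}$,
$$2\zeta_j<\min\{F(\sigma')-c,\ F(\sigma)-F(\sigma'),\ c'-F(\sigma),\ \kappa h_i/8,\ \gamma_i/2\}.\tag{5.1}$$

*Step 2: motion in $D_j$.* Let $N_0=0$. Apply Proposition 4.1(b) with $n_j=N_{j+1}-N_{j-1}+3$. Number the entries of $u^j$ from $N_{j-1}$ to $N_{j+1}+2$, and denote the last one by $u^j_*$. Put
$$\tau_i=\frac{a_ih_i}{2(a_i-h_i)},\qquad\text{so that}\quad0<\tau_i\le h_i\le\tfrac12.$$
Starting from $p^j_{N_{j-1}}=u^j_{N_{j-1}}$, define $p_i^j$ and $z_i^j$ for $N_{j-1}\le i\le N_{j+1}$ by
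$$p^j_{i+1}=\Big(1-\frac{a_i}2\Big)p^j_i+\frac{a_i}2u^j_{i+1},\qquad z^j_i=p^j_i-\tau_iu^j_{i+1}-(1-\tau_i)u^j_*.$$
Since $p_i^j$ is a convex combination of the $u^j_k$ with $k\le i$, we have $z^j_i\in D_j$. Dropping the superscript, we obtain
$$\|z_{i+1}-z_i\|\le a_i+2\tau_i+2\tau_{i+1}\le3a_i\tag{5.2}$$
and, for every real $\beta$,
$$\begin{aligned}z_i+\beta(z_{i+1}-z_i)={}&\Big(1-\frac{\beta a_i}2\Big)p_i+\Big(\frac{\beta a_i}2-(1-\beta)\tau_i\Big)u_{i+1}\\&-\beta\tau_{i+1}u_{i+2}-\big(1-(1-\beta)\tau_i-\beta\tau_{i+1}\big)u_*.\end{aligned}$$
The four coefficients sum to zero. For $\beta=h_i/a_i$, the second vanishes and the last two are negative. For $1\le\beta\le2$, the first two are nonnegative and the last two are nonpositive. Therefore
$$z_i+(h_i/a_i)(z_{i+1}-z_i)\in(1-h_i/2)D_j,\tag{5.3}$$
$$z_{i+1}+\mu(z_{i+1}-z_i)\in(1+\mu\tau_i)D_j\qquad(0\le\mu\le1).\tag{5.4}$$

*Step 3: the sequence.* Define
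$$x_i=\sigma_i^j\cdot(z_i^j,z_i^{j+1})\qquad(N_j\le i\le N_{j+1}).$$
At $i=N_{j+1}$ the two definitions agree, both giving $r_{j+1}z_i^{j+1}$. Fix $N_j\le i<N_{j+1}$, and write $x_i=\sigma\cdot Z$ and $x_{i+1}=\sigma'\cdot Z'$ accordingly. Then
$$x_{i+1}-x_i=\sigma\cdot(Z'-Z)+(\sigma'-\sigma)\cdot Z'.\tag{5.5}$$
By (5.2), $\|v_i\|\le6R+2\varepsilon\le M$. The rest of (i) follows from (4.1) and (5.1). By Proposition 4.1(b), the only possible cluster point of $\{x_i\}$ is $0$, and it is excluded because $f(0)<c$.

By (5.5), the point $x_i+h_iv_i$ is within $2\varepsilon h_i$ of $\sigma\cdot(Z+(h_i/a_i)(Z'-Z))$. Using (5.3), (4.1) and (2.1), we get
$$f(x_i+h_iv_i)\le F((1-h_i/2)\sigma)+\zeta_j+2L\varepsilon h_i\le f(x_i)-\frac{\kappa h_i}2+2\zeta_j+\frac{\kappa h_i}8.$$
Together with (5.1), this gives (ii).

Finally, $x_{i+1}+\mu_i(x_{i+1}-x_i)$ is the sum of two terms of the form
$$\bar sz'+\mu_is(z'-z),\qquad\bar s=s'+\mu_i(s'-s).$$
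Here $s,s',z,z'$ are corresponding coordinates of $\sigma,\sigma',Z,Z'$. Let $D$ be the corresponding set, $D_j$ or $D_{j+1}$. If $s'=0$, the term equals $\bar sz\in\bar sD$. If $s'>0$, then $\bar s\ge s'/2\ge\mu_is$, and (5.4) shows that the term lies in $(\bar s+\mu_is\tau_i)D$.

Thus the pair of scalar factors differs from $\sigma'+\mu_i(\sigma'-\sigma)$ by at most $\mu_i|\sigma|\tau_i\le h_i$. It lies in $[-R,R]^2$ because $\mu_iR\le1/2$. By (4.1),
$$f(x_{i+1}+\mu_ia_iv_i)\le f(x_{i+1})-\gamma_i+Lh_i+2\zeta_j.$$
If $h_i\le\bar h_i$, then (5.1) makes the right-hand side smaller than $f(x_{i+1})$. This proves (iii). ◇

## 6. Proof of Theorem 3.1

After subtracting a constant and translating, we may assume that $\inf(f)=0$ and $f(0)<c/10$.

We first find a locally Lipschitzian $V_0\in\mathcal A_c$ with $f^0(x,V_0x)\le-f(x)/2$. If $f$ has a minimizer $\bar x$, take $V_0x=\bar x-x$. Otherwise, choose points $m_k$, $k\in\mathbb Z$, with $f(m_k)\le\min\{1,2^{k-2}\}$. Let $m:(0,\infty)\to X$ be their piecewise affine interpolant, with $m(2^k)=m_k$. This map is bounded and locally Lipschitzian, and $f(m(t))\le t/2$. We can then take $V_0x=m(f(x))-x$.

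Choose $c<c_1<c_2\le\min\{c+1,9c/8\}$ and apply Proposition 5.1 twice. The first time, use the levels $c,c_1$, step sizes equal to $1$, and $h_i=\min\{1/2,\bar h_i\}$. The second time, use the levels $c_1,c_2$, the given step sizes, and any admissible $h_i$.

The terms of the two sequences are all distinct, since the values of $f$ at them are. List them as a single sequence $\{y_k\}$, which has no cluster point, and let $w_k$ be the vector $v_i$ attached to $y_k$. The $w_k$ are bounded, and Proposition 5.1(ii) gives
$$f^0(y_k,w_k)<-9c/40<-f(y_k)/5.$$

By upper semicontinuity, there are pairwise disjoint closed balls with centers $y_k$ and radii $d_k\to0$ on which $f^0(x,w_k)<-f(x)/5$. They form a locally finite family because their centers have no cluster point. Put
$$Vx=V_0x+\sum_k\max\{0,1-\|x-y_k\|/d_k\}\,(w_k-V_0x).$$
This field is locally Lipschitzian and bounded on bounded sets. It satisfies (3.1) by the sublinearity of $f^0(x,\cdot)$, and $Vy_k=w_k$.

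Along the first sequence, $x_{i+1}=x_i+Vx_i$ and $f^0(x_{i+1},Vx_i)<0$. By convexity, $x_{i+1}$ is the unique minimizer of $f$ on $[x_i,x_i+Vx_i]$. Along the second sequence, $x_{i+1}=x_i+a_iVx_i$ and $f(x_{i+1})<f(x_i)$. The two sequences are therefore generated by the first and the second process, respectively, and $f>c$ on both. ◇

## 7. Proof of Theorem 3.2

A perturbation of the field may destroy the sequence of Proposition 5.1. We therefore surround its terms by thin slabs, and arrange that each step stretches one slab across the next. A nested interval argument, as in one-dimensional dynamics [13], then finds an orbit of the perturbed field which visits all the slabs.

**Lemma 7.1.** *Assume that $X$ is not superreflexive, $\kappa:=c-f(0)>0$ and $\theta\in(0,1]$. There are $K\ge1$ and $\eta\in(0,1)$, depending only on $f,c,\theta$, with the following property.*

*Let $c<c'\le c+1$, let $\Omega=\{x:f(x)\le c'\}$, and let (2.2) and (3.2) hold. Then there is $U\in\mathcal A_c$, bounded by $K$ and vanishing outside $\Omega$, such that every continuous $W:X\to X$ with $\|Wx-Ux\|\le\eta$ on $\Omega$ admits a sequence $\{y_i\}_{i=0}^\infty$ satisfying*
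$$y_{i+1}=y_i+a_iWy_i,\qquad c<f(y_{i+1})<f(y_i)<c',\tag{7.1}$$
$$f(y_0+hWy_0)\le f(y_0)-\kappa h/8,\quad\text{where }h=\theta a_0/2.\tag{7.2}$$

*Proof.* Take $M$, $x_i$ and $v_i$ from Proposition 5.1 with $h_i=\theta a_{i-1}/2$. This choice is admissible by (3.2). Let $R\ge1$ bound the norm on $\{f\le c+1\}$, let $K=M+1$, and let $L$ be a Lipschitz constant of $f$ on $(R+K)B$. Put
$$\omega=\min\Big\{1,\frac\kappa{24L}\Big\},\quad\lambda=\frac{\theta\omega}{8R},\quad\eta=\lambda\min\Big\{1,\frac\kappa{2L}\Big\},\quad d_i=2\lambda Ra_{i-1}.$$
Choose $\epsilon_i\in(0,\lambda\kappa a_{i-1}/2]$ so that the intervals $[f(x_i)-2\epsilon_i,f(x_i)+2\epsilon_i]$ are pairwise disjoint and contained in $(c,c')$. Define
$$\psi_i(x)=\frac{f(x)-f(x_i)}{\epsilon_i},\qquad q_i(x)=\max\Big\{\frac{\|x-x_i\|}{d_i},|\psi_i(x)|\Big\},$$
$$U_ix=\frac{x_{i+1}-x}{a_i}+\lambda\psi_i(x)x_{i+1}.$$
The sets $\{q_i\le2\}$ are pairwise disjoint subsets of $\Omega$. They form a locally finite family, since $d_i\to0$ and $\{x_i\}$ has no cluster point.

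Suppose that $q_i(x)\le2$ and $\|w-U_ix\|\le\eta$. Then
$$\|x-x_i\|\le2d_i=\omega h_i,\qquad\|w-v_i\|\le\frac{2d_i}{a_i}+2\lambda R+\eta\le\frac{7\lambda R}\theta\le\omega.$$
Hence $\|w\|\le K$ and, by Proposition 5.1(ii),
$$f(x+h_iw)-f(x)\le-\kappa h_i/4+3L\omega h_i\le-\kappa h_i/8.\tag{7.3}$$
It follows that
$$Ux=\sum_i\min\{1,\max\{0,2-q_i(x)\}\}\,U_ix$$
defines a field in $\mathcal A_c$ which is bounded by $K$ and vanishes outside $\Omega$. It coincides with $U_i$ on $S_i=\{q_i\le1\}$.

Let $W$ be as in the statement and set $T_ix=x+a_iWx$. For $x\in S_i$,
$$\|T_ix-(1+\lambda a_i\psi_i(x))x_{i+1}\|\le\eta a_i.$$
Therefore
$$\|T_ix-x_{i+1}\|\le(\lambda R+\eta)a_i\le d_{i+1}.\tag{7.4}$$
If also $\psi_i(x)=\pm1$, then (2.1) gives, with the same sign,
$$\pm[f(T_ix)-f(x_{i+1})]\ge(\lambda\kappa-L\eta)a_i\ge\epsilon_{i+1}.\tag{7.5}$$

Define paths on $[-1,1]$ by $g_0(t)=(1+\lambda a_0t)x_0$ and $g_{i+1}=T_i\circ g_i$. We construct compact intervals $I_0\supset I_1\supset\cdots$ such that
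$$g_i(I_i)\subset S_i,\qquad\psi_i(g_i(I_i))=[-1,1].$$
Recall that if the range of a continuous real function on a compact interval contains $[-1,1]$, then the function maps some compact subinterval onto $[-1,1]$. Since $\|g_0(t)-x_0\|\le d_0$ and $\pm\psi_0(g_0(\pm1))\ge1$ by (2.1), this gives $I_0$. Given $I_i$, inequality (7.5) shows that $\psi_{i+1}(g_{i+1}(I_i))\supset[-1,1]$. We obtain $I_{i+1}$ in the same way, and (7.4) ensures that $g_{i+1}(I_{i+1})\subset S_{i+1}$.

Take $t\in\bigcap I_i$ and $y_i=g_i(t)\in S_i$. The choice of the $\epsilon_i$ gives (7.1), and (7.3) gives (7.2). ◇

*Proof of (i).* Suppose that $V\in\mathcal A_c$, $r\in(0,1]$ and $c''>\inf(f)$ satisfy
$$\|Vx\|\le r\quad\text{whenever }f(x)\le c''.\tag{7.6}$$
We show that some interior point $V'$ of $\mathcal A_c\setminus\mathcal C$ satisfies $\sup_x\|V'x-Vx\|\le2r$. Taking $V=0$ then proves (i).

Translations preserve the topology of uniform convergence on bounded sets, so we may assume that $f(0)<c''$. Choose $f(0)<c<c'<c''$ with $c'\le c+1$. Take $K,\eta$ from Lemma 7.1, put $\nu=r/K$, and let $U$ be the field which the lemma provides for the step sizes $\nu a_i$. Let $\chi:X\to[0,1]$ be continuous, equal to $0$ on $\Omega$ and to $1$ on $\{f\ge c''\}$. Then $V'=\chi V+\nu U$ belongs to $\mathcal A_c$ and is uniformly within $2r$ of $V$.

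Since $\Omega$ is bounded, the fields $W\in\mathcal A_c$ with $\|Wx-V'x\|\le\nu\eta$ on $\Omega$ form a neighborhood of $V'$. For each of them, the lemma applies to $W/\nu$. It yields a sequence $y_{i+1}=y_i+a_iWy_i$ along which $f$ strictly decreases and stays above $c$. Hence $W\notin\mathcal C$. ◇

*Proof of (ii).* The function $f$ now has a unique minimizer $\bar x$, and its sublevel sets shrink to $\bar x$. It suffices to show that $V\bar x=0$ for every $V\in\mathcal A_c$. Indeed, (7.6) then holds for every $r\in(0,1]$ with a suitable $c''$, so the interior of $\mathcal A_c\setminus\mathcal C$ is dense.

Suppose that $v=V\bar x\ne0$. Choose $c>\inf(f)$ so that $\|Vx-v\|<\|v\|/2$ on $C=\{f\le c\}$. By the Bishop–Phelps theorem [3], the functionals which attain their supremum on the closed bounded convex set $C$ are dense in $X^*$. Hence some $l\in X^*$ with $\|l\|=1$ and $l(v)>\|v\|/2$ attains its supremum over $C$ at a point $x$. Necessarily $f(x)=c$, and $l(Vx)>0$.

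For $\epsilon>0$, the vector $w=Vx+\epsilon(\bar x-x)$ satisfies $f^0(x,w)<0$. Thus $x+tw\in C$ for small $t>0$, and $l(w)\le0$. Letting $\epsilon\to0$, we get $l(Vx)\le0$, a contradiction. ◇

*Proof of (iii).* Take $K,\eta$ from Lemma 7.1 with $c=\kappa=1$, and set $\alpha=\eta/(16K)$. Let $V\in\mathcal A_c$ and $r\in(0,1]$. We have just seen that $V0=0$, so there is $\mu\in(0,1/3]$ such that $\|Vx\|\le r/4$ on $3\mu B$. Put $\nu=r/(4K)$.

Since $0<a_i\to0$, infinitely many $a_m$ are strictly smaller than all their predecessors. Choose such an index $m$ with $\nu a_i\le\mu$ for all $i\ge m$. Then choose $\gamma\in(0,1]$ so that $a_i\ge(1+\gamma)a_m$ for all $i<m$. Set
$$\tilde a_i=\nu a_{m+i}/\mu,\qquad h=\theta\tilde a_0/2,\qquad c'=1+\gamma h/16.$$
Let $U$ be the field of Lemma 7.1 for $c'$ and the step sizes $\tilde a_i$. Note that $\Omega\subset2B$. Let $\chi:X\to[0,1]$ be continuous, equal to $0$ on $2\mu B$ and to $1$ outside $3\mu B$, and put
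$$V'x=\chi(x)Vx+\nu U(x/\mu).$$
Since $f$ is homogeneous, $V'\in\mathcal A_c$. Also, $\rho(V,V')\le r/2$.

Let $W\in\mathcal A_c$ satisfy $\rho(W,V')\le\alpha r$. Then $\rho(W,V)\le r$ and $\rho_1(W,V')\le4\alpha r=\nu\eta$. Thus $\tilde Wx=W(\mu x)/\nu$ is within $\eta$ of $U$ on $\Omega$. Let $\{y_i\}$ be the sequence which the lemma provides for $\tilde W$.

By (7.2) and (7.1), the convex function $g(t)=f(y_0+t\tilde Wy_0)-f(y_0)$ satisfies
$$g(h)\le-h/8,\qquad g(\tilde a_0)\ge-\gamma h/16.$$
Its slope to the right of $\tilde a_0$ is therefore at least $h/(16\tilde a_0)$, and $g(t)\ge0$ for $t\ge(1+\gamma)\tilde a_0$. In particular, $g(\nu a_i/\mu)\ge0$ for all $i<m$.

Start the second process for $W$ at $\mu y_0$. By homogeneity, it rejects the steps with $i<m$. After that, (7.1) shows that it generates $x_{m+i}=\mu y_i$ for $i\ge0$. The values of $f$ stay above $\mu^p$, so $W\notin\mathcal C$. Hence $\mathcal C$ is porous, and Theorem 3.2 is proved. ◇

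**Remark 7.2.** In a superreflexive space the outcome depends on $f$. In fact, under (2.2) and (3.2), every infinite-dimensional Banach space has an equivalent norm for which the conclusion of Theorem 3.2(iii) holds with $p=1$.

To see this, write $X=\mathbb R\oplus Y$ with the norm $f(s,y)=|s|+\|y\|$. The failure of superreflexivity was used above only to obtain a sequence without cluster points satisfying Proposition 5.1(i) and (ii), with $c=\kappa=1$, $h_i=\theta a_{i-1}/2$, and $M$ depending only on $f$ and $\theta$. We can write one down directly.

Choose $c'>c_0>c_1>\dots>1$ with $c_i-c_{i+1}\le a_i$. Choose unit vectors $e_i\in Y$ without cluster points such that $\|e_{i+1}-e_i\|\le a_i$. Since $\sum a_i=\infty$, they can be found on the normalized segments joining consecutive terms of a basic sequence. Put
$$x_i=\big((-1)^ia_{i-1}/2,\ (c_i-a_{i-1}/2)e_i\big).$$
This sequence has no cluster point, $f(x_i)=c_i$, and $\|v_i\|\le4+1/\theta$. With $\beta=h_i/a_i\le1/2$, the triangle inequality in $Y$ gives
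$$f(x_i+h_iv_i)\le c_i-\min\{(1-\beta)a_{i-1},\beta a_i\}=c_i-h_i,$$
as required.
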